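# Subdeterminants of the Network Govern Equilibrium Existence in Prospect-Theoretic Aggregative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with nested cumulative prospect theory (CPT) preferences distort the probabilities of their own randomization, so a Markov game among them need not have a Markov perfect Nash equilibrium. We ask how close to equilibrium they can be guaranteed to come in a network aggregative Markov game (NAMG) on a given network, and we answer this for every symmetric weight matrix $W$. Let $\Delta(W)$ be the largest value of $|\det M|^{1/k}$ over all $k$ and all $k\times k$ submatrices $M$ of $W$. If the weighting function is concave for gains and convex for losses, exact equilibria always exist. For all other regular weighting functions, including those of Tversky and Kahneman, the worst-case equilibrium gap with $N$ agents lies between $c\,\Delta(W)$ and $C\,\Delta(W)\log N$. The constants do not depend on the numbers of states and actions, and both ends are attained. In particular, the degree $d$ does not determine the gap. It is $\Theta(1/d)$ on ring lattices and complete graphs, and $\Theta(1/\sqrt d)$ on Paley graphs and on regular graphs without 4-cycles.

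**Keywords:** Aggregative Games, Markov Games, Cumulative Prospect Theory, Approximate Equilibria, Discrepancy

## 1 Introduction

In an NAMG, the reward of an agent depends on its own action and on a weighted sum of its neighbors' actions. Ghaemi et al. [1] equip the agents with CPT preferences [2] in nested form [3], and propose an actor-critic algorithm whose target is a subjective Markov perfect Nash equilibrium (MPNE). They obtain this equilibrium from convexity and strong monotonicity hypotheses on the value functions, which they note are difficult to check.

Without such hypotheses the target may be absent, because a CPT agent can strictly prefer each of two actions to every mixture of them. One may hope that the network compensates. If half of the indifferent agents take each action, an observer sees nearly the same aggregate as if they all randomized. However, a single split must then suit all neighborhoods at once. We determine how well this can work, and show that no other arrangement of policies does substantially better.

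**Discrepancy Background.** The discrepancy of a matrix $A$ is $\min_{\xi\in\{\pm1\}^n}\|A\xi\|_\infty$. Its hereditary discrepancy $\operatorname{herdisc}(A)$ is the largest discrepancy of a column submatrix. Lovász, Spencer and Vesztergombi [4] bounded the latter from below using
$$\Delta(A)=\max_{k\ge1}\ \max_{|I|=|J|=k}|\det A_{I,J}|^{1/k}.$$
Their bound is tight up to logarithmic factors [5, 6].

**Contributions.** Let $\Gamma(W)$ be the infimum of all $\varepsilon$ such that every NAMG on $W$ has an $\varepsilon$-MPNE, under the regularity assumptions of Section 3.

- We prove $\Gamma(W)\le C\Delta(W)\log N$ (Theorem 1). CPT agents react to the noise in their aggregate at first order, so the proof rounds means and standard deviations simultaneously.
- We prove $\Gamma(W)\ge c\Delta(W)$ on every network, except for the concave–convex weighting functions, for which exact equilibria always exist (Theorem 2). Five states, two actions and uncontrolled transitions suffice.
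- We show that neither bound can be improved, and find the order of $\Gamma$ on standard networks (Theorem 3).

**Remark 1** (*Application*). The lower bound concerns existence. It therefore limits every learning algorithm that outputs independent stationary policies, whatever its sample budget.

## 2 Related Works

Crawford [7] showed that Nash equilibria can fail to exist without quasi-concavity in probabilities. He restored existence by convexifying best responses. Fiat and Papadimitriou [8] studied the complexity of the existence question, and Keskin [9] and Phade and Anantharam [10] developed equilibrium notions for CPT players. For Markov games, the fixed-point argument of Fink [11] needs convex sets of best responses.

The closest quantitative results concern static games.

- Liu, Oudjane and Wan [12] use the Shapley–Folkman lemma to obtain approximate equilibria of nonconvex games in which all agents see the same aggregate. The error is $O(1/N)$ in the Lipschitz case.
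- Azrieli and Shmaya [13] obtain pure $O(w\sqrt{N\log N})$-equilibria when action sets have bounded size and each agent changes another's payoff by at most $w$. A particular two-team game shows that this is nearly tight. We borrow the idea of two opposed teams.
- Arieli and Babichenko [14] connect games with discrepancy. They relate the Beck–Fiala problem to the existence of approximate equilibria on a grid near an exact equilibrium.

We also use the bitwise rounding and the volume argument of [4], and Matoušek's observation [5] that $\Delta$ behaves well when matrices are stacked. Matching moments of sums of actions is familiar from anonymous games [15].

**Remark 2** (*Motivation*). The results above treat either a common aggregate or the worst interaction structure in a class. We know of no earlier upper and lower bounds that match, up to a logarithm, on each individual network. A lower bound on discrepancy does not by itself give one on $\Gamma$, since an approximate equilibrium need not be a rounding of any prescribed profile.

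## 3 Preliminaries

### 3.1 Cumulative Prospect Theory

Given a utility $u:\mathbb R\to\mathbb R$ and weighting functions $\omega^\pm$, the value of a bounded random variable is
$$\mathrm{CPT}[X]=\int_0^\infty\omega^+\big(\mathbb P(u(X)>x)\big)\,dx-\int_0^\infty\omega^-\big(\mathbb P(u(X)<-x)\big)\,dx .\tag{1}$$

**Assumption 1.** The utility is Lipschitz, vanishes at $0$, and has a continuous positive derivative away from $0$. The functions $\omega^\pm$ are increasing bijections of $[0,1]$ that are $C^2$ on $(0,1)$. For some $\delta\in(0,1]$, their derivatives are $O\big((t(1-t))^{\delta-1}\big)$.

The Tversky–Kahneman weights plotted in [1] qualify with $\delta=0.69$. Fix an integer $p>1/\delta$. Throughout, $c$ and $C$ are positive constants that depend only on $u$, $\omega^\pm$ and the discount factor $\gamma$.

**Lemma 1.** (a) $\mathrm{CPT}$ is monotone, and $|\mathrm{CPT}[X]-\mathrm{CPT}[Y]|\le C\|X-Y\|_p$.

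(b) If two laws on $[-r,r]$ have a density ratio in $[e^{-\tau},e^\tau]$, their CPT values differ by at most $Cr\tau$.

*Proof.* (a) Monotonicity is clear. The first term of (1) is the integral over $(0,1)$ of $(\omega^+)'$ times the decreasing rearrangement of $u(X)_+$. Rearrangement does not increase $L^p$ distances, and $(\omega^+)'\in L^{p/(p-1)}$ because $p>1/\delta$. Apply Hölder's inequality. The second term is treated in the same way.

(b) The log-odds of each event change by at most $2\tau$. Since $t(1-t)(\omega^\pm)'(t)$ is bounded, $\omega^\pm$ are Lipschitz functions of the log-odds. Integrate in (1). ∎

Let $K$ be the Lipschitz constant of $\mathrm{CPT}$ for the supremum norm.

**Assumption 2.** $0<\gamma<1$ and $\beta:=\gamma K<1$.

This gives the contraction property on which the critic of [1] also relies. Since $\mathrm{CPT}[x]=u(x)$ for a sure payoff, contraction for all rewards forces $u$ to be Lipschitz. Power utilities with exponent below one are therefore covered only after a modification near $0$. The kink that expresses loss aversion is allowed.

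### 3.2 Network Aggregative Markov Games

A *network* is a symmetric nonnegative $N\times N$ matrix $W=(w_{ij})$ with zero diagonal, scaled so that its largest row sum is $1$. Its largest entry $w$ satisfies
$$1/N\le w\le\Delta(W).$$
A game on $W$ has a finite state space and finite action sets $A^i\subset[0,1]$. Agent $i$ faces the aggregate $\sigma^i=\sum_jw_{ij}a^j$. We treat the environment as an additional row, with $w_{0j}=1/N$, so that $\sigma^0$ is the average action.

**Assumption 3.** The rewards $R^i(s,a^i,\sigma^i,s')$ lie in $[-1,1]$ and are $1$-Lipschitz in $\sigma^i\in[0,1]$. The transitions have the form $P(s'|s,\sigma^0)$, where $P(s'|s,z)\le e^{|z-z'|}P(s'|s,z')$ for $z,z'\in[0,1]$.

We restrict the transitions because arbitrary ones would let agents interact outside the network. We extend $R^i$ and $P$ to real aggregates by clipping to $[0,1]$. Assumptions 1–3 hold from now on.

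### 3.3 The Equilibrium Gap

Let $\pi$ be a profile of independent stationary policies. For a mixed action $\alpha$ of agent $i$ and a function $V$ on states, put
$$Q^i_s(\alpha,V)=\mathrm{CPT}\big[R^i(s,a^i,\sigma^i,s')+\gamma V(s')\big],$$
where $a^i\sim\alpha$ and the other agents follow $\pi$. As in [1], the agent's own randomization is inside the CPT operator.

The value $V^i_\pi$ solves $V(s)=Q^i_s(\pi^i(s),V)$. The best-response value $V^i_*$ solves $V(s)=\max_\alpha Q^i_s(\alpha,V)$. Both operators are monotone $\beta$-contractions. Hence both solutions are unique and bounded by $B=K/(1-\beta)$, and $V_*^i$ is the largest value that agent $i$ can obtain by changing its policy.

The profile is an *$\varepsilon$-MPNE* if $V^i_\pi\ge V^i_*-\varepsilon$ for all agents and states. In that case, monotonicity gives
$$Q^i_s(\pi^i(s),V^i_*)\ge V^i_\pi(s)\ge\max_\alpha Q^i_s(\alpha,V^i_*)-\varepsilon.\tag{2}$$
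The *equilibrium gap* is
$$\Gamma(W)=\inf\{\varepsilon:\text{ every game on }W\text{ has an }\varepsilon\text{-MPNE}\}.$$

## 4 Existence of Approximate Equilibria

We first define the rounding problem that CPT leads to. Let $D(W)$ be the least $D$ with the following property. For all $\mu,\nu\in[-1,1]^N$, some $\xi\in\{\pm1\}^N$ satisfies, for $i=0,\dots,N$,
$$\Big|\sum_jw_{ij}\mu_j\xi_j\Big|\le D,\qquad \Big|\sum_jw_{ij}^2\nu_j\xi_j\Big|\le D\Big(\sum_jw_{ij}^2|\nu_j|\Big)^{1/2}.\tag{3}$$
Taking $\mu$ to be a coordinate vector shows that $D(W)\ge w$.

We use two published results.

- **Jiang and Reis [6].** A real $m\times n$ matrix $A$, with $m,n\ge2$, has discrepancy $O\big(\Delta(A)\sqrt{\log m\,\log n}\big)$.
- **Bobkov [16].** If $Y_j$ are independent and centered with total variance $1$, then $\sum_jY_j$ can be coupled with a standard normal $Z$ so that $\|\sum_jY_j-Z\|_p\le c_p(\sum_j\mathbb E|Y_j|^{p+2})^{1/p}$.

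Rescaling the second result gives the following. A sum of independent variables with values in $[0,w]$ can be coupled, within $c_pw$ in $L^p$, with the normal variable of the same mean and variance.

**Theorem 1** (Upper bound). *For every network,*
$$\Gamma(W)\le C\,D(W)\qquad\text{and}\qquad D(W)\le C\,\Delta(W)\log N.$$
*If $\omega^+$ is concave and $\omega^-$ is convex, every game has an exact MPNE.*

*Proof.* Write $D=D(W)$.

**Step 1: bounding $D$.** Given $\mu$ and $\nu$, stack three matrices:

- $W\operatorname{diag}(\mu)$;
- the single row $\mu^\top/N$;
- the rows $(w_{ij}^2\nu_j)_j\big/(\sum_jw_{ij}^2|\nu_j|)^{1/2}$ for $0\le i\le N$, omitting those with zero denominator.

Each has $\Delta\le\Delta(W)$. For the first two this is immediate. For the third it follows from Hadamard's inequality, because every row has Euclidean norm at most $w$.

By Laplace expansion, a $k\times k$ minor of the stack is a signed sum of at most $3^k$ products of minors of the three blocks, with orders adding up to $k$. The stack therefore has $\Delta\le3\Delta(W)$. The theorem of Jiang and Reis gives $D\le C\Delta(W)\log N$.

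**Step 2: a convexified Gaussian game.** For a mixed action $\alpha$, let $m(\alpha)$ and $v(\alpha)$ be its mean and variance. Given pairs $(m_j(s),v_j(s))\in[0,1]^2$, define in each state
$$M_i=\sum_jw_{ij}m_j,\qquad S_i=\Big(\sum_jw_{ij}^2v_j\Big)^{1/2},\qquad 0\le i\le N.$$
Put $\bar P(s'|s)=\mathbb E\,P(s'|s,M_0+S_0Z)$. For functions $V^i$ bounded by $B$, set
$$\Psi^i_s(\alpha)=\mathrm{CPT}\big[R^i(s,a,M_i+S_iZ,s')+\gamma V^i(s')\big],$$
where $a\sim\alpha$, $s'\sim\bar P(\cdot|s)$ and $Z$ are independent.

The payoff is bounded, and its law is weakly continuous in $(\alpha,m,v,V)$. So $\Psi^i_s$ is jointly continuous, by Lemma 1(a). Also $|\Psi^i_s|\le K(1+\gamma B)=B$.

Consider the correspondence that replaces $V^i(s)$ by $\max\Psi^i_s$, and replaces $(m_i(s),v_i(s))$ by the set
$$\operatorname{conv}\{(m(\alpha),v(\alpha)):\alpha\in\arg\max\Psi^i_s\}.$$
By Berge's theorem it is upper hemicontinuous, with nonempty compact convex values. Kakutani's theorem gives a fixed point. From now on $M_i$, $S_i$, $V^i$ and $\Psi^i_s$ refer to this fixed point.

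**Step 3: rounding two moments.** We work in each state separately. By Carathéodory's theorem, $(m_j,v_j)$ is a convex combination of the moments of at most three maximizers of $\Psi^j_s$. Approximate the coefficients by multiples of $2^{-L}$ that sum to one. Choose $L$ so large that every $M_i$ and $S_i$ moves by at most $D/2$.

Suppose the coefficients are multiples of $2^{-l}$, with $l\ge1$, and mark the current moments with a tilde. Each agent has either no odd multiple or exactly two. In the second case, let $\alpha,\alpha'$ be the corresponding maximizers, and put
$$\mu_j=m(\alpha)-m(\alpha'),\qquad \nu_j=v(\alpha)-v(\alpha').$$
In the first case put $\mu_j=\nu_j=0$. Take $\xi$ from (3), and move mass $\xi_j2^{-l}$ from $\alpha'$ to $\alpha$. All coefficients become nonnegative multiples of $2^{-(l-1)}$.

Each $\tilde M_i$ moves by at most $2^{-l}D$. Both odd coefficients were at least $2^{-l}$, so $|\nu_j|\le2^l\tilde v_j$. By (3), $\tilde S_i^2$ moves by at most $2^{-l/2}D\tilde S_i$. Hence $\tilde S_i$ moves by at most $2^{-l/2}D$.

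After the steps $l=L,\dots,1$, each agent has a single maximizer $\pi^j(s)$. Summing the errors shows that under $\pi$, for every $0\le i\le N$,
$$|\mathbb E\sigma^i-M_i|\le3D,\qquad |\operatorname{sd}(\sigma^i)-S_i|\le3D.\tag{4}$$

**Step 4: returning to the true game.** We claim that, against $\pi$,
$$|Q^i_s(\alpha,V^i)-\Psi^i_s(\alpha)|\le CD\quad\text{for all }i,s,\alpha.\tag{5}$$

First we decouple $\sigma^i$ from the next state. Condition on $(a^i,s')$. The other actions then have their product law reweighted by $g(\sigma^0)$, where $g=P(s'|s,\cdot)$. Changing one action changes this weight by a factor of at most $e^{1/N}$. So if the actions are revealed one at a time, the conditional law of $a^j$ is always at least $(1-1/N)\pi^j(s)$.

We can therefore generate them from independent $\tilde a^j\sim\pi^j(s)$ and independent coins of success probability $1/N$, with $a^j=\tilde a^j$ unless coin $j$ succeeds. The number of successes has $L^p$ norm at most $C$. Thus $\tilde\sigma^i=\sum_jw_{ij}\tilde a^j$ is independent of $(a^i,s')$, and $\|\sigma^i-\tilde\sigma^i\|_p\le Cw$.

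Since $w_{ii}=0$, the law of $\tilde\sigma^i$ is that of $\sigma^i$ under $\pi$. Bobkov's theorem and (4) couple it with $M_i+S_iZ$ within $CD$ in $L^p$, independently of $(a^i,s')$. By Lemma 1(a), replacing $\sigma^i$ by $M_i+S_iZ$ changes the CPT value by at most $CD$.

It remains to change the law of $s'$. Given $a^i$, the average $\sigma^0$ can be coupled within $1/N$ with the average under $\pi$. Hence it can be coupled with $M_0+S_0Z$ within $CD$ in $L^1$. By Assumption 3, $g$ is either identically zero or positive, and
$$|g(z)-g(z')|\le e\,(\min g)\,|z-z'|.$$
So $\mathbb P(s'|a^i)$ and $\bar P(s'|s)$ are within a factor $1+CD$ of each other. Lemma 1(b) now proves (5).

**Step 5: conclusion.** We have $V^i(s)=\max\Psi^i_s=\Psi^i_s(\pi^i(s))$. By (5), $V^i$ has residual at most $CD$ under both operators of Section 3.3. It is therefore within $CD/(1-\beta)$ of both $V^i_\pi$ and $V^i_*$. Hence $\Gamma(W)\le CD$.

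Finally, suppose that $\omega^+$ is concave and $\omega^-$ is convex. The probabilities in (1) are affine in $\alpha$, so $Q^i_s$ is concave in $\alpha$. Apply Kakutani's theorem to the correspondence that replaces $\pi^i(s)$ by $\arg\max_\alpha Q^i_s(\alpha,V^i)$ and $V^i(s)$ by the maximum. A fixed point is an exact MPNE, as in [11]. ∎

## 5 Non-Existence of Better Equilibria

In this section, $\omega^+$ is not concave or $\omega^-$ is not convex. This holds for the inverse-S-shaped weights of Tversky and Kahneman.

**Theorem 2** (Lower bound). *For every network, $\Gamma(W)\ge c\,\Delta(W)$. This holds already for games with five states, at most two actions per agent, and transitions that do not depend on actions.*

The rows and columns of a large minor may belong to the same agents, so we cannot simply divide the agents into two teams. Instead, each agent will play for one team in state $1$ and for the other in state $2$. Nested CPT makes this possible. Two actions can give different decision weights to the same continuation value, even though neither affects the transition.

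### 5.1 A Lottery That Penalizes Mixing

**Lemma 2.** *There are a random label $E\in\{0,1,2,3\}$, payoffs $X_a(E)$ for $a\in\{0,1\}$, constants $b_0,c_0>0$, and a Lipschitz function $\chi$ on $[-b_0,b_0]$ with $\chi(0)=0$, with the following properties. Let $a\sim\mathrm{Bernoulli}(t)$ be independent of $E$, and let $|b|,|z|\le b_0$. Then the payoffs*
$$X_a(E)+b\,\mathbf 1_{E=0}+\chi(z)\mathbf 1_{E=2}$$
*all lie in $[0,1]$ or all lie in $[-1,0]$. Their CPT value has the form $\Phi(t,b)+z$, where*

1. *$\Phi(t,b)\le(1-t)\Phi(0,b)+t\,\Phi(1,b)-c_0\,t(1-t)$;*
2. *$G(b):=\Phi(1,b)-\Phi(0,b)$ satisfies $G(0)=0$ and $G'\ge c_0$.*

*Proof.* Suppose that $\omega=\omega^+$ is not concave. Then $\omega''>0$ on some $[q,q+2h]\subset(0,1)$, and
$$0<\kappa_1:=\omega(q+h)-\omega(q)<\kappa_2:=\omega(q+2h)-\omega(q+h).$$
Choose a closed interval in $(0,1)$ so short that $\kappa_2\min u'>\kappa_1\max u'$ on it. In its interior choose $r_1<\dots<r_5$ with
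$$\kappa_2\big(u(r_2)-u(r_1)\big)=\kappa_1\big(u(r_4)-u(r_3)\big).$$
Define the lottery by the following table.

| $E$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| probability | $h$ | $h$ | $q$ | $1-q-2h$ |
| $X_0$ | $r_4$ | $r_1$ | $r_5$ | $0$ |
| $X_1$ | $r_2$ | $r_3$ | $r_5$ | $0$ |

Put $\chi(z)=u^{-1}\big(u(r_5)+z/\omega(q)\big)-r_5$. For small $b$ and $z$ the order of the payoffs is unchanged. Formula (1) then gives the value $\Phi(t,b)+z$, with
$$\begin{aligned}\Phi(t,b)={}&u(r_1)\,\omega(q+2h)+\big(u(r_2+b)-u(r_1)\big)\,\omega(q+h+th)\\&+\big(u(r_3)-u(r_2+b)\big)\,\omega(q+h)+\big(u(r_4+b)-u(r_3)\big)\,\omega(q+h-th)\\&+\big(u(r_5)-u(r_4+b)\big)\,\omega(q).\end{aligned}$$
Its second derivative in $t$ is bounded below by a positive constant, which gives property 1. Property 2 follows from
$$G(b)=\kappa_2\big(u(r_2+b)-u(r_1)\big)-\kappa_1\big(u(r_4+b)-u(r_3)\big).$$

If instead $\omega^-$ is not convex, use an interval where $(\omega^-)''<0$, replace $u$ by $x\mapsto-u(-x)$, and negate the payoffs, $b$ and $z$. The value is again strongly convex in $t$. Now $\kappa_2<\kappa_1$, so $G'\le-c_0$ when the $r_l$ lie in a short interval. Exchange the names of the two actions. ∎

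### 5.2 Relaying Aggregates Between States

**Lemma 3.** *For each $\lambda>0$ there is a constant $C_\lambda$, independent of the network, with the following property. Let $U$ be a set of agents, and let $g^i_1,g^i_2:[0,1]\to[-2,2]$ be $1$-Lipschitz for $i\in U$. There is a game as in Theorem 2 in which every $\varepsilon$-MPNE yields $x,y\in\{0,1\}^N$, supported on $U$, such that for all $i\in U$,*
$$(2x_i-1)\,g^i_2\big((Wy)_i\big)\ge-\rho,\qquad(2y_i-1)\,g^i_1\big((Wx)_i\big)\ge-\rho,\tag{6}$$
*where $\rho=\lambda w+C_\lambda\varepsilon$.*

*Proof.* **The game.** There are two active states $1,2$, and three absorbing states with zero reward. Write $\bar s=3-s$. In an active state $s$, nature draws $E$. The label $0$ leads to $\bar s$, and the other labels lead to the three absorbing states. Agents outside $U$ have only the action $0$. Agents in $U$ have the actions $0$ and $1$.

Let $f(b)=\max_t\Phi(t,b)=\max\{\Phi(0,b),\Phi(1,b)\}$. This function is $K$-Lipschitz. For a small $\eta>0$ chosen below, agent $i\in U$ receives in state $s$ the reward
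$$X_{a^i}(E)-\gamma f(\gamma z)\mathbf 1_{E=0}+\chi(z)\mathbf 1_{E=2},\qquad z=\eta\,g^i_s(\sigma^i).$$
The last term writes the signal $z$ into the value of state $s$. The middle term cancels the part of that signal which returns through state $\bar s$.

The reward lies in $[-1,1]$, because $\gamma f$ has the sign of the payoffs and $|\gamma f|\le\beta$. It is $C\eta$-Lipschitz in $\sigma^i$, so Assumption 3 holds for small $\eta$. The constants $C$ below do not depend on $\eta$.

**The relay.** Take an $\varepsilon$-MPNE, and let $t_j(s)$ be the probability that agent $j$ plays $1$ in state $s$. Let $x^s_j\in\{0,1\}$ be nearest to $t_j(s)$. Define
$$\theta=\max_{j,s}|t_j(s)-x^s_j|,\qquad n=\max_{i,s}\|\sigma^i-(Wx^s)_i\|_p,$$
where $s\in\{1,2\}$ and the norm refers to play in state $s$.

Fix $i\in U$ and write $V=V^i_*$, which vanishes on the absorbing states. The function equal to $f(0)$ on active states and $0$ elsewhere has best-response residual at most $C\eta$. Hence $|V(s)-f(0)|\le C\eta$ for $s=1,2$. Put
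$$z_s=\eta\,g^i_s\big((Wx^s)_i\big),\qquad b_s=\gamma V(\bar s)-\gamma f(\gamma z_s).$$
For small $\eta$, both lie in $[-b_0,b_0]$. Lemmas 1(a) and 2 give, for all $t$,
$$|Q^i_s(t,V)-\Phi(t,b_s)-z_s|\le C\eta n.\tag{7}$$
Maximizing over $t$ yields $|V(s)-f(b_s)-z_s|\le C\eta n$. We apply this in state $\bar s$ and substitute it into the definition of $b_s$:
$$|b_s-\gamma z_{\bar s}|\le\gamma|f(b_{\bar s})-f(\gamma z_s)|+C\eta n\le\beta\,|b_{\bar s}-\gamma z_s|+C\eta n.$$
This holds for both values of $s$, and $\beta<1$. Therefore
$$|b_s-\gamma z_{\bar s}|\le C\eta n.\tag{8}$$

**The choices.** By (2) and (7), $\Phi(t_i(s),b_s)\ge f(b_s)-\varepsilon'$, where $\varepsilon'=\varepsilon+C\eta n$. Property 1 gives $\theta\le2\varepsilon'/c_0$.

If $(2x^s_i-1)b_s<0$, property 2 shows that $x_i^s$ is the worse action by at least $c_0|b_s|$. It is played with probability at least $1/2$, so property 1 gives $c_0|b_s|/2\le\varepsilon'$. Combining this with (8) and dividing by $\gamma\eta$, we find a constant $C_1$, independent of $\eta$, such that
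$$\theta\le C_1(\varepsilon+\eta n),\qquad(2x^s_i-1)\,g^i_{\bar s}\big((Wx^{\bar s})_i\big)\ge-C_1(\varepsilon/\eta+n).\tag{9}$$

**The noise.** For any $i$ and $s$, let $Y=\sum_jw_{ij}\mathbf 1_{a^j\ne x^s_j}$, which dominates $|\sigma^i-(Wx^s)_i|$. Independence and $\sum_jw_{ij}\le1$ give
$$\mathbb EY^p=\sum_jw_{ij}\,\mathbb E\big[\mathbf 1_{a^j\ne x^s_j}Y^{p-1}\big]\le\theta\,\mathbb E(Y+w)^{p-1}\le\theta\,(\|Y\|_p+w)^{p-1}.$$
For $0<\tau\le1/2$, the weighted AM–GM inequality now gives $\|Y\|_p\le\tau(\|Y\|_p+w)+\tau^{1-p}\theta$. Hence
$$n\le2\tau w+2\tau^{1-p}C_1(\varepsilon+\eta n).$$
Choose $\tau\le\lambda/(4C_1)$, and then $\eta$ so small that $2\tau^{1-p}C_1\eta\le1/2$. Then $n\le4\tau w+4\tau^{1-p}C_1\varepsilon$. Substituting this in (9) proves (6), with $x=x^1$ and $y=x^2$. ∎

### 5.3 The Volume Argument

*Proof of Theorem 2.* Choose $I,J$ of size $k$ with $|\det W_{I,J}|=\Delta(W)^k$. Put $U=I\cup J$ and $\lambda=1/(128e)$. Suppose that every game of the stated kind has an $\varepsilon$-MPNE.

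Let $x^*=\frac12\mathbf 1_U$, and let $y^*\in[0,1]^N$ be any vector supported on $J$. Apply Lemma 3 with
$$g^i_1(\sigma)=(Wx^*)_i-\sigma,\qquad g^i_2(\sigma)=\sigma-(Wy^*)_i.$$
Put $\xi=2(x-x^*)$ and $\zeta=y-y^*$. Both are supported on $U$. There $\xi_i=\pm1$, and $\zeta_i$ equals $2y_i-1$ times a number in $[0,1]$. So (6) gives
$$\xi_i(W\zeta)_i\ge|(W\zeta)_i|-2\rho,\qquad\zeta_i(W\xi)_i\le2\rho\qquad(i\in U).$$
By symmetry of $W$, the two left-hand sides have the same sum over $U$. Therefore
$$\sum_{i\in I}|(Wy)_i-(Wy^*)_i|\le4\rho|U|\le8\rho k.$$

There are at most $4^k$ possible vectors $y$, while $y^*$ was arbitrary. Thus the parallelepiped $W_{I,J}[0,1]^J$ is covered by $4^k$ balls of radius $8\rho k$ in $\ell_1^k$. Comparing volumes,
$$\Delta(W)^k\le4^k\,\frac{(16\rho k)^k}{k!}\le(64e\rho)^k.$$
Hence $\Delta(W)\le w/2+64eC_\lambda\varepsilon$. Since $w\le\Delta(W)$, we obtain $\varepsilon\ge c\,\Delta(W)$. ∎

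**Remark 3** (*Ergodicity*). The games in [1] are ergodic. To obtain ergodic examples, let each absorbing state return to state $1$ with a small probability $\tau$. By Lemma 1(a) and contraction, all values change by $O(\tau^{1/p})$, uniformly over policies. The lower bound therefore persists.

## 6 Network Examples

A $d$-regular graph is given the weight $1/d$ on each edge. In the ring lattice of even degree $d$, the agents lie on a cycle and are linked to the $d/2$ nearest agents on each side. We use two further results.

- **Bárány and Grinberg [17].** Every finite sequence in $[-1,1]^2$ can be signed so that all partial sums lie in $[-4,4]^2$.
- **The Komlós bound**, proved in 2026 (see [18, 19]). A matrix whose columns have Euclidean norm at most $1$ has discrepancy at most an absolute constant.

**Theorem 3** (Exact orders). *Suppose that $\omega^+$ is not concave or $\omega^-$ is not convex.*

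*(a) On complete graphs and ring lattices of degree $d$, $\ \Gamma(W)=\Theta(\Delta(W))=\Theta(1/d)$.*

*(b) On Paley graphs and on regular graphs without 4-cycles, of degree $d$, $\ \Gamma(W)=\Theta(1/\sqrt d)$.*

*(c) For infinitely many $N$, some network has $\Gamma(W)\ge c\,\Delta(W)\log N$.*

*Proof.* The second sum in (3) is always at most $\sum_jw_{ij}^2|\nu_j|$ in absolute value. Taking a geometric mean, we see that its required bound holds whenever it is at most $D^2$.

(a) Sign the pairs $(\mu_j,\nu_j)$ using the theorem of Bárány and Grinberg. Every row, including row $0$, is constant on a union of at most three intervals and zero elsewhere. The two sums in (3) are thus at most $24w$ and $24w^2$, so $D(W)\le24w$. Theorems 1 and 2 give $cw\le c\Delta(W)\le\Gamma(W)\le Cw$.

(b) Put $r=d^{-1/2}$. The matrix with rows $(w_{ij}\mu_j)_j$ and $(w_{ij}^2\nu_j/r)_j$, for $0\le i\le N$, has columns of norm at most $2r$. The Komlós bound gives $D(W)\le Cr$. It remains to show that $\Delta(W)\ge cr$.

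In a Paley graph, $d=(N-1)/2$ and all adjacency eigenvalues have modulus at least $(\sqrt N-1)/2$. So $|\det W|^{1/N}\ge cr$.

In a graph without 4-cycles, the adjacency matrix satisfies $\operatorname{tr}A^2=Nd$ and $\operatorname{tr}A^4\le2Nd^2$. By the Paley–Zygmund inequality, at least $k=\lceil N/8\rceil$ eigenvalues have square at least $d/2$. By the Cauchy–Binet formula, the squares of the $k\times k$ minors of $A$ sum to at least $(d/2)^k$. There are $\binom Nk^2\le(8e)^{2k}$ such minors. Hence $\Delta(W)\ge\sqrt{d/2}\,/(8ed)$.

(c) Let $W_0$ be a network on $N_0$ agents, let $H=\operatorname{herdisc}(W_0)$, and let $m\ge N_0$ be even. Form $W$ by replacing each agent with $m$ clones and dividing all weights by $m$. Minors with a repeated row or column vanish, so $\Delta(W)=\Delta(W_0)/m$. We claim that
$$\Gamma(W)\ge cH/m.\tag{10}$$

Choose a set of columns of $W_0$ with discrepancy $H$, and let $J$ contain one clone of each. Put $x^*=\frac12\mathbf 1_J$ and $T=H/(4m)<1$. Let $y^*$ equal $1$ on half of the clones of every agent and $0$ on the rest. For $\varepsilon>\Gamma(W)$, apply Lemma 3 to all agents, with $\lambda=1/8$ and
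$$g^i_1(\sigma)=\sigma-(Wx^*)_i+(2y^*_i-1)T,\qquad g^i_2(\sigma)=\begin{cases}(Wy^*)_i-\sigma,&i\in J,\\-1,&i\notin J.\end{cases}$$

Suppose that $\rho<T$. Then $x$ vanishes outside $J$. Put $\zeta=y-y^*$ and $\psi=W(x-x^*)$. The second inequality in (6) gives $\zeta_i\psi_i\ge0$ for all $i$.

By the choice of $J$, the clones of some agent share a value $\psi_i$ with $|\psi_i|\ge2T$. The same inequality forces $\zeta_i\psi_i=|\psi_i|$ on half of these clones. Hence $\zeta^\top\psi\ge mT$. On the other hand, symmetry and the first inequality in (6) give
$$\zeta^\top\psi=(x-x^*)^\top W\zeta\le N_0\rho/2<mT.$$
This contradiction shows that $\rho\ge T$. Since $w\le H/m$, we get $C_\lambda\varepsilon\ge H/(8m)$, which proves (10).

We finish with a tree matrix of the kind used by Kunisky [20] and by Li and Nikolov [21]. The columns of $A$ are the internal nodes of a complete binary tree of depth $k$. Each leaf has two rows. One marks the ancestors at which the path to it turns left, and the other marks those at which it turns right.

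In each of the two blocks of rows, the ones in every column are consecutive. Both blocks are thus totally unimodular, and Laplace expansion gives $\Delta(A)\le2$. Given signs on the nodes, walk from the root, turning left at $+1$ and right at $-1$. The two row sums of the leaf reached differ by $k$, so $A$ has discrepancy at least $k/2$.

Let $W_0$ be the rescaling of $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ to a network. Up to sign, each nonzero minor of this block matrix is a product of at most two minors of $A$. Therefore $H\ge k\,\Delta(W_0)/4$. With $m=3\cdot2^k$ we have $N\le9\cdot4^k$, and (10) gives $\Gamma(W)\ge c\,\Delta(W)\log N$. ∎

The fully connected network used in the experiment of [1] thus has gap $\Theta(1/N)$. Deleting half of its edges to form a Paley graph raises the gap to $\Theta(1/\sqrt N)$, although every agent still averages over about half of the population.

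## 7 Conclusion and Future Works

For nested CPT agents, the curvature of the weighting functions decides whether exact equilibria are guaranteed. When they are not, the subdeterminants of the network determine the worst-case gap within a factor of order $\log N$, and this factor cannot be removed.

Our results concern existence, and the fixed-point step in Theorem 1 does not give an efficient algorithm. Whether a distributed actor-critic method can reach this gap on useful classes of games remains open. We also leave open the corresponding characterization for directed networks, where the symmetry used in Theorem 2 is lost, and for unmodified power utilities, where contraction fails.
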